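# Optimal Rates for Variance-Reduced Difference-of-Convex Algorithms Beyond Euclidean Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much variance reduction can speed up a finite-sum difference-of-convex program whose $N$ components are smooth only relative to the convex part $G$. With initial suboptimality $\Delta$, the difference-of-convex algorithm (DCA) reaches gap $\varepsilon$ using $O(N\Delta/\varepsilon)$ component gradients. Under Euclidean smoothness, the factor $N$ can be lowered to $N^{1/2}$. We show that in general the optimal exponent depends on $G$. For sums of powers of norms of degree at most $p$, the optimal complexity is
$$\Theta\big(N+N^{\frac{3p-4}{4p-4}}\,\Delta/\varepsilon\big),$$
so the exponent for quartic decompositions is $2/3$. For radial $G$, the usual choice in phase retrieval and matrix factorization, the exponent $1/2$ is attainable in every degree. For unrestricted $G$, every randomized algorithm needs $\Omega(N\Delta/\varepsilon)$ gradients, and plain DCA is optimal. The upper bounds allow nonsmooth regularizers and need neither strong convexity nor Lipschitz gradients.

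## I. INTRODUCTION

Consider the finite-sum difference-of-convex (DC) program
$$\min_x\ F(x)=G(x)-H(x)+r_1(x)-r_2(x),\qquad H=\frac1N\sum_{i=1}^N h_i. \tag{M}$$
The convex functions $G,r_1,r_2$ are known, and the convex functions $h_i$ are accessed one gradient at a time. DCA [2] replaces $H+r_2$ by a tangent and minimizes the resulting convex upper bound on $F$. The decrease promised by this bound is called the *gap*. Each step lowers $F$ by at least the gap, so $N\lceil\Delta/\varepsilon\rceil$ gradients suffice to reach gap $\varepsilon$ whenever $F(x^0)-\inf F\le\Delta$. This guarantee involves no norm and no Lipschitz constant.

Nguyen, Yurtsever, Sra and Toh [1] lowered the factor $N$ to $N^{1/2}$ with DCA-PAGE. They assume Euclidean smoothness and strong convexity, which amounts to comparing the components with a quadratic. A main reason to allow a general $G$, however, is that quadratics often do not suffice. Phase retrieval and nonnegative matrix factorization, which [1] proposes as future applications, have quartic losses $f_i$ with unbounded Hessians. For such losses one chooses $G$ with $-\nabla^2G\preceq\nabla^2f_i\preceq\nabla^2G$, as in [10], and writes
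$$\frac1N\sum_{i=1}^N f_i+r_1-r_2=G-\frac1N\sum_{i=1}^N(G-f_i)+r_1-r_2. \tag{S}$$
Both $h_i=G-f_i$ and $2G-h_i$ are then convex. Like DCA and its gap, this condition is invariant under affine changes of variables. We ask how much of the square-root speedup survives under this condition alone.

### A. Contributions

- **Optimal exponent in every degree.** For $G(x)=\sum_j\|A_jx-c_j\|^{p_j}$ with $2\le p_j\le p$, we give an algorithm with complexity $O(N+N^{(3p-4)/(4p-4)}\Delta/\varepsilon)$ (Theorem 7). A lower bound for all randomized algorithms matches it up to a constant (Theorem 9).
- **No speedup in general.** Without a restriction on $G$, no method improves on DCA by more than a constant factor (Theorem 10).
- **Square-root rate for radial $G$.** Keeping one estimator per dyadic level set of $G$ restores the exponent $1/2$ (Theorem 8). Every finite sum of polynomial losses has a decomposition of this kind.

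**Table I.** Worst-case gradient complexity when $h_i$ and $2G-h_i$ are convex.

| Convex part $G$ | Upper bound | Lower bound |
|---|---|---|
| Quadratic (cf. [1], [7]) | $N+N^{1/2}\Delta/\varepsilon$ | matching |
| Radial, degree $p$ | $N\log N+N^{1/2}\Delta/\varepsilon$ | $N+N^{1/2}\Delta/\varepsilon$ |
| Degree $4$ | $N+N^{2/3}\Delta/\varepsilon$ | matching |
| Degree $p$ | $N+N^{(3p-4)/(4p-4)}\Delta/\varepsilon$ | matching |
| Arbitrary | $N\Delta/\varepsilon$ (DCA) | matching |

### B. Related Work

Variance-reduced DCA with the SAGA and SVRG estimators was analyzed in [3] and improved in [1]. The recursive estimator that we use comes from SARAH, SPIDER and PAGE [4]–[6]. Refreshing it according to accumulated movement appears in [19]. In Euclidean geometry, the exponent $1/2$ is optimal under average smoothness [5], [6] and under individual smoothness [7].

Relative smoothness was developed in [8]–[10], and the link between DCA and Bregman methods is studied in [11]. For convex problems, relative smoothness alone does not permit Nesterov acceleration [12]. Theorem 10 is a counterpart of that result for nonconvex variance reduction. Incremental methods converge under relative smoothness [14], while the fast convex rates of [13] need an extra regularity condition on the Bregman divergence.

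The closest upper bound is due to Zhang [15]. It gives a square-root rate when $\nabla^2G$ has bounded condition number on all sets of a fixed diameter, which covers $\|x\|^2+\|x\|^p$. That condition fails for $\|x\|^4$ and for $\|x\|^2+\|x\|_4^4$. Theorem 8 overlaps with [15], but it needs no quadratic term and is uniform in $\varepsilon$ and in the coefficients of $G$. We know of no earlier counterpart to Theorem 10, or to Theorems 7 and 9 for $p>2$.

Our hard instances use a chain of hidden stages, as in [16], and spread each hidden direction over all components, as in [7]. The new mechanism is to create disagreement among the components where $G$ is strongly curved, and then require their mean where $G$ is flat.

### C. Notations

The norm $\|\cdot\|$ is Euclidean, $\|u\|_W^2=\langle u,Wu\rangle$, and $[N]=\{1,\dots,N\}$. The indicator of a set $X$ is $\chi_X$, and
$$D_G(y,x)=G(y)-G(x)-\langle\nabla G(x),y-x\rangle.$$
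Constants $c,C$, and those hidden in $O,\Omega,\lesssim,\asymp$, depend only on $p$. We use the convention $0^0=1$.

## II. PRELIMINARIES

Throughout, $r_1$ is proper, closed and convex with domain $X\ni x^0$. The function $r_2$ is finite and convex, and we fix a selection $\xi(x)\in\partial r_2(x)$. The $h_i$ are continuously differentiable near $X$, and $F(x^0)-\inf F\le\Delta$.

**Assumption 1 (Relative smoothness).** For some $\kappa\ge1$, the functions $h_i$ and $\kappa G-h_i$ are convex on $X$ for every $i$.

**Definition 2 (Degree).** We say that $G$ has *degree $p$* if
$$G(x)=\sum_{j=1}^J\|A_jx-c_j\|^{p_j},\qquad 2\le p_j\le p,\qquad \bigcap_j\ker A_j=\{0\}.$$
It is *radial* if, moreover, $G(x)=\sum_j\alpha_j\|x\|^{p_j}$ with $\alpha_j>0$.

Examples include $\|x\|_p^p$, $\|x\|^2+\sum_j\langle a_j,x\rangle^4$, and sums over overlapping groups of variables. Such a $G$ is $C^2$ and grows superlinearly, so all DCA subproblems have solutions.

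**Definition 3 (Gap function).** With $\Phi=G+r_1$, for $x\in X$ let
$$\operatorname{gap}(x)=\sup_{y\in X}\ \Phi(x)-\Phi(y)-\langle\nabla H(x)+\xi(x),\,x-y\rangle .$$

This is the Frank–Wolfe gap associated with DCA [17]. It is nonnegative, and it vanishes exactly when $\nabla H(x)+\xi(x)\in\partial\Phi(x)$. The version in [1] linearizes at the preceding iterate. That version is zero after any exact DCA step, so we linearize at $x$ itself.

Adding a convex function to both $G$ and $H$ can only decrease the gap. Replacing a tight $G$ by a larger radial one therefore weakens the certificate.

**Oracle model.** A query $(i,x)\in[N]\times X$ returns $h_i(x)$ and $\nabla h_i(x)$. All other computation is free. A randomized algorithm *solves* an instance if it returns $\hat x\in X$ with $\mathbb E\operatorname{gap}(\hat x)\le\varepsilon$. Its cost is the expected number of queries.

For $G$ of degree $p$, define
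$$z_j(x)=A_jx-c_j,\qquad V_j=\|z_j\|^{p_j/2-1}z_j,\qquad V=(V_j)_j,\qquad d(x,y)=\|V(x)-V(y)\|.$$
Then $d$ is a metric and $G=\|V\|^2$. The following estimates are standard in the study of the $p$-Laplacian [18].

**Lemma 4.** We have $D_G(y,x)\asymp d(x,y)^2$. Moreover, with $u_j=A_j(y-x)$,
$$\sum_j\Big(\|z_j(x)\|^{p_j-2}\|u_j\|^2+\|u_j\|^{p_j}\Big)\lesssim d(x,y)^2. \tag{1}$$

All proofs are in the Appendix.

## III. DCA-PATH ALGORITHM

DCA-PATH uses a recursive gradient estimator and lets path length in the metric $d$ set both the batch sizes and the refresh times. The space is partitioned into *cells*, each with its own estimator. For general $G$ of degree $p$, there is a single cell. For radial $G$, the cells are the *shells*
$$\{G\le\varepsilon\}\quad(\sigma=0),\qquad \{4^{\sigma-1}\varepsilon<G\le4^\sigma\varepsilon\}\quad(\sigma=1,2,\dots).$$

> **Algorithm 1: DCA-PATH**
>
> **Input:** $x^0$, accuracy $\varepsilon$, length budget $k\ge1$, batch parameter $b\ge1$, horizon $T$.
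>
> **For** $t=0,\dots,T-1$:
>
> 1. If the cell of $x^t$ stores a triple $(y,g,s)$, set $\ell_t=1+d(x^t,y)/\sqrt\varepsilon$. Otherwise set $\ell_t=0$.
> 2. If there is no stored triple, or if $s+\ell_t>k$, set $g^t=\nabla H(x^t)$ and store $(x^t,g^t,0)$ in the cell.
> 3. Otherwise, draw a multiset $I$ of $\lceil b\ell_t\rceil$ independent uniform indices and set
> $$g^t=g+\frac1{|I|}\sum_{i\in I}\big(\nabla h_i(x^t)-\nabla h_i(y)\big).$$
> Store $(x^t,g^t,s+\ell_t)$ in the cell.
> 4. Compute $x^{t+1}\in\arg\min_x\ \Phi(x)-\langle g^t+\xi(x^t),x\rangle$.
>
> **Output:** $\hat x$, uniform on $x^0,\dots,x^{T-1}$.

The shells ensure that an error made at high curvature is never reused at much lower curvature.

## IV. CONVERGENCE ANALYSIS

We measure the error $e^t=g^t-\nabla H(x^t)$ in the geometry at the current point:
$$\mathcal E_t=\sup_{y\in X}\frac{|\langle e^t,y-x^t\rangle|}{\sqrt\varepsilon+d(x^t,y)}.$$

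**Lemma 5 (Descent).** If $G$ has degree $p$, there are constants $C_1,C_2$ such that
$$\operatorname{gap}(x^t)+d(x^t,x^{t+1})^2\le C_1\big(F(x^t)-F(x^{t+1})\big)+C_2\mathcal E_t^2+\varepsilon/4 .$$

The geometry at $x^t$ depends on the samples that produced the earlier errors, so the usual variance recursion does not apply to $\mathcal E_t$. We instead use a running upper envelope of the Hessians. This envelope is known before each sample is drawn, and it only grows between refreshes. Converting back to the current geometry costs a factor $\omega$.

**Lemma 6 (Estimation error).** Let Assumption 1 hold, and consider either of these settings:

- (i) $G$ has degree $p$, there is one cell, $\omega=k^{2-4/p}$, and $T\ge k$.
- (ii) $G$ is radial, the cells are the shells, $\omega=1$, and $T\ge k\log_2(2k)$.

Put $P=\varepsilon^{-1}\sum_{t<T}d(x^t,x^{t+1})^2$. Then Algorithm 1 makes $O((b+N/k)(T+P))$ queries, and
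$$\sum_{t<T}\mathbb E\,\mathcal E_t^2\lesssim\frac{\kappa^2\omega k}{b}\,\varepsilon\,(T+\mathbb EP).$$

Below we assume $\kappa^2\le N$, since otherwise DCA already meets the stated query bounds. We take $b=\lceil C\kappa^2\omega k\rceil$ with $C$ large. We take $T$ to be the least integer that is at least $2C_1\Delta/\varepsilon$ and meets the requirement in Lemma 6.

### A. Convex Parts of Degree $p$

**Theorem 7.** Let Assumption 1 hold and let $G$ have degree $p$. With one cell and $k=(N/\kappa^2)^{p/(4p-4)}$, DCA-PATH solves (M) at cost
$$O\Big(N+\kappa^{\frac{p}{2p-2}}\,N^{\frac{3p-4}{4p-4}}\,\frac{\Delta}{\varepsilon}\Big).$$

The bound does not depend on the dimension, on $J$, or on the matrices $A_j$.

It also contains the Euclidean case. Suppose that $G+r_1$ is $\rho$-strongly convex and each $h_i$ is $L$-smooth, with $L\ge\rho$. Keep $\rho\|x\|^2/2$ as the convex part and move the rest into $r_1$. Then $p=2$ and $\kappa=L/\rho$, and we obtain the square-root rate of [1] for the gap of Definition 3.

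### B. Radial Convex Parts

**Theorem 8.** Let Assumption 1 hold and let $G$ be radial of degree $p$. With the shells and $k=\sqrt N/\kappa$, DCA-PATH solves (M) at cost
$$O\big(N\log(2N)+\kappa\sqrt N\,\Delta/\varepsilon\big).$$

If the $f_i$ in (S) are polynomials of degree at most $p$, then $G=\alpha(\|x\|^2+\|x\|^p)$ gives $\kappa=2$ for large enough $\alpha$. Theorem 8 thus covers phase retrieval and nonnegative matrix factorization, with any DC regularizer as in Section II and no bound on the iterates.

## V. LOWER BOUNDS

In both theorems, $N\ge4096$ and $\Delta\ge C\varepsilon$. The instances have $\kappa=2$, $r_2=0$, a compact feasible set, and dimension polynomial in $N$ and $\Delta/\varepsilon$.

**Theorem 9.** Fix $p\ge2$. Any randomized algorithm that solves all instances with $\kappa=2$ and $G$ of degree $p$ has worst-case cost
$$\Omega\big(N+N^{\frac{3p-4}{4p-4}}\,\Delta/\varepsilon\big).$$

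**Theorem 10.** Any randomized algorithm that solves all instances with $\kappa=2$ and a strongly convex $G\in C^2$ has worst-case cost $\Omega(N\Delta/\varepsilon)$.

### A. Origin of the Exponent

Take $\varepsilon=1$ and $G(z)=\|z\|^p$. Moving from $\|z\|=R$ to $\|z\|=1$ takes about $k=R^{p/2}$ steps of unit Bregman divergence. Along the way, the component gradients can drift apart by $R^{p-1}$. At the endpoint the curvature is of order one, so their mean is needed to constant accuracy. When $R^{p-1}=\sqrt N$, this takes a constant fraction of a full pass. The cost per step is then $N/k=N^{(3p-4)/(4p-4)}$.

Since $G$ is known, an algorithm could inspect the flat region in advance. We prevent this by offering many flat regions at each stage and hiding which one matters.

### B. The Hard Instance

Write $\nabla^2K[\dot a,\dot w]$ for the Hessian quadratic form of $K$ in the direction $(\dot a,\dot w)$.

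**Definition 11 (Gadget).** A gadget consists of:

- numbers $\delta\ge N^{-1/2}$ and $a_0$ with $2\delta\le a_0\le1/4$;
- a radius function, either $\varrho(a)=1$ or $\varrho(a)=a$;
- a nonincreasing $\lambda:[0,1]\to[1,1/\delta]$ that equals $1/\delta$ on $[0,2a_0]$;
- a convex $C^2$ function $K(a,w)$ of a scalar $a$ and a vector $w$.

Put $\tau(a)=\int_0^a\lambda$ and call $k=\tau(1)$ the *length*. The following must hold on $Z=\{(a,w):0\le a\le1,\ \|w\|\le\varrho(a)\}$, with constants independent of $N$ and of the dimension of $w$.

- (K1) $\|\dot w\|^2\lesssim\nabla^2K[\dot a,\dot w]\lesssim\delta^{-2}(\dot a^2+\|\dot w\|^2)$.
- (K2) $\nabla^2K[\dot a,\dot w]\gtrsim\dot a^2/\delta^2+N\delta^2\|\dot w\|^2/a_0^2$ for $a\le a_0$, and $\sqrt N\varrho(a_0)\lesssim a_0^2/\delta^2$.
- (K3) $\partial_a^2K(a,w)\lesssim\lambda(a)\lambda(a')$ whenever $0\le\tau(a')-\tau(a)\le1/2$.
- (K4) $\nabla^2K[0,\dot w]\lesssim\|\dot w\|^2$ whenever $\tau(a)\ge k-1/2$.

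**Lemma 12.** There is a gadget of length $N^{p/(4p-4)}$ in which $K$ has degree $p$. There is also a gadget of length at most $9$ in which $K$ is strongly convex.

Fix a gadget, a number of stages $S$, and a large integer $m$. The variable $x$ consists of blocks $(a_{jl},w_{jl})\in\mathbb R\times\mathbb R^{Nm}$ for $j\in[S]$ and $l\in[m]$. We start at $x^0=0$. For a small constant $\eta\in(0,1]$, the known data are
$$X=\Big\{x:\ (a_{jl},w_{jl})\in Z\ \ \forall j,l,\quad \sum_la_{jl}^2\le1+\delta^{-2}\ \ \forall j\Big\},$$
$$G=\sum_{j,l}K(a_{jl},w_{jl}),\qquad r_1=\chi_X+\eta\sum_{j,l}\Big(a_{jl}+4\big(a_{jl}/\delta-\tau(a_{jl})\big)\Big).$$
The function $a/\delta-\tau(a)$ is convex, nonnegative and nondecreasing.

The hidden data are independent. Stage $j$ has a uniform *address* $l_j\in[m]$. Split the coordinates of $\mathbb R^{Nm}$ into $N$ groups of size $m$. Let $u_{ji}$ be supported on group $i$, with independent uniform entries $\pm m^{-1/2}$. The *key* of stage $j$ is the unit vector $u_j=N^{-1/2}\sum_iu_{ji}$. Abbreviate
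$$a_j=a_{jl_j},\qquad w_j=w_{jl_j},\qquad s_j=\langle u_j,w_j\rangle\qquad(j\in[S]),$$
and set $s_0=1$.

Let $\beta$ be a nondecreasing $C^2$ function with $\beta=0$ on $(-\infty,1]$, $\beta=1$ on $[2,\infty)$, and $\beta'\le2$. Put $B(v)=\int_0^v\beta$ and $\pi(v)=v-B(v)$. For $v\ge0$ we have $0\le\pi(v)\le2$, and $\pi$ is constant on $[2,\infty)$. Define $h_i=G+\eta q_i$, where
$$q_i=\sum_{j=1}^S\Big[4B(a_j/\delta)+4\beta(8s_{j-1})\,\pi(a_j/\delta)+\beta(2a_j/a_0)\,\sqrt N\,\langle u_{ji},w_j\rangle\Big]. \tag{2}$$
The mean $q$ of the $q_i$ has the same form, with $s_j$ in place of $\sqrt N\langle u_{ji},w_j\rangle$. The objective is $F=r_1-\eta q$.

**Lemma 13.** There are constants $\eta,c_0>0$ such that, for all hidden data:

- (a) Assumption 1 holds with $\kappa=2$.
- (b) $F(0)-\inf F\le5Sk$.
- (c) $\operatorname{gap}(x)\ge c_0$ for every $x\in X$ with $s_S<1/4$.

**Lemma 14.** Let $n=\lfloor N/256\rfloor$ and $m=\lceil CN^3S^2\rceil$ with $C$ large. For any algorithm, the probability that it stops within $Sn$ queries and outputs a point with $s_S>1/8$ is at most $1/4$.

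## VI. CONCLUSIONS AND FUTURE WORK

The rate of DCA is independent of the geometry of the convex part, but the benefit of variance reduction is not. The optimal exponent of $N$ is $1/2$ for radial convex parts, $(3p-4)/(4p-4)$ in degree $p$, and $1$ in general.

These are worst-case results over each class, and several questions remain. Our lower bounds use a constraint set, with the assumptions and queries confined to it, so they do not settle the unconstrained case. We have not shown that the dependence on $\kappa$ is optimal. The online setting, and convex polynomials outside Definition 2, are also open.

# Appendix

## A. Proof of Lemma 4

Let $z,z'$ be vectors with $M=\max(\|z\|,\|z'\|)>0$, and put $z_\theta=z+\theta(z'-z)$ for $\theta\in[0,1]$. The set of $\theta$ with $\|z_\theta\|\le M/10$ is empty if $\|z-z'\|\le M/2$. Otherwise it has length at most $2/5$. Hence, for $0\le\gamma\le p$,
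$$\int_0^1\|z_\theta\|^\gamma\,d\theta\asymp\int_0^1(1-\theta)\|z_\theta\|^\gamma\,d\theta\asymp M^\gamma .$$

For $2\le r\le p$, the Hessian of $\|z\|^r$ has eigenvalues $\asymp\|z\|^{r-2}$. The Jacobian of $v(z)=\|z\|^{r/2-1}z$ is symmetric with eigenvalues $\asymp\|z\|^{r/2-1}$. Integrating along the segment gives
$$D_{\|\cdot\|^r}(z',z)\asymp M^{r-2}\|z-z'\|^2\asymp\|v(z)-v(z')\|^2.$$
Since $\|z\|\le M$ and $\|z-z'\|\le2M$, summing over the terms of $G$ proves both claims. ∎

## B. Proof of Lemma 5

Write $x=x^t$, $x^+=x^{t+1}$, $v=g^t+\xi(x)$, $\mathcal E=\mathcal E_t$ and $d_+=d(x,x^+)$. Optimality gives $v-\nabla G(x^+)\in\partial r_1(x^+)$. By Lemma 4, for all $y\in X$,
$$\Phi(y)-\langle v,y\rangle\ge\Phi(x^+)-\langle v,x^+\rangle+c\,d(y,x^+)^2. \tag{3}$$
In particular, $\mu:=\Phi(x)-\Phi(x^+)-\langle v,x-x^+\rangle\ge cd_+^2$.

Convexity of $H+r_2$ and Young's inequality give
$$F(x)-F(x^+)\ge\mu-\langle e^t,x^+-x\rangle\ge\mu-\mathcal E(\sqrt\varepsilon+d_+)\ge\frac\mu2-\mathcal E\sqrt\varepsilon-\frac{\mathcal E^2}{2c}. \tag{4}$$
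By (3) and the triangle inequality,
$$\operatorname{gap}(x)\le\sup_y\Big[\mu-c\,d(y,x^+)^2+\mathcal E\big(\sqrt\varepsilon+d_++d(y,x^+)\big)\Big]\le2\mu+\mathcal E\sqrt\varepsilon+\frac{\mathcal E^2}{2c}.$$
Add $d_+^2\le\mu/c$ and bound $\mu$ using (4). With $C_1=4+2/c$, this yields
$$\operatorname{gap}(x)+d_+^2\le C_1\big(F(x)-F(x^+)\big)+C\mathcal E\sqrt\varepsilon+C\mathcal E^2.$$
Finally, $C\mathcal E\sqrt\varepsilon\le\varepsilon/4+C^2\mathcal E^2$. ∎

## C. Proof of Lemma 6

A *run* consists of a visit to a cell at which a full gradient is computed, together with the later visits to that cell before its next full gradient. We call these later visits *sampled*. The values $\ell_t\ge1$ at the sampled visits of a run sum to at most $k$. A run therefore has at most $k$ sampled visits, and its $d$-length is at most $k\sqrt\varepsilon$. Let $\nu$ be the number of runs and put $U=T+P$.

**Step 1: Counting runs.** We claim that
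$$\sum_t\ell_t\lesssim U,\qquad k\nu\lesssim U. \tag{5}$$
The polygonal path through the points $V(x^t)/\sqrt\varepsilon$ has length at most $U$, because $s\le1+s^2$. This proves the first bound in setting (i).

In setting (ii), shell $\sigma\ge1$ corresponds to norms in $(2^{\sigma-1},2^\sigma]$ on this path. Let $\psi_\sigma$ equal $1$ on $[2^{\sigma-1},2^\sigma]$, vanish outside $[2^{\sigma-2},2^{\sigma+1}]$, and be linear on the two remaining intervals. Let $\psi_0$ equal $1$ on $[0,1]$, vanish on $[2,\infty)$, and be linear in between.

Each map $v\mapsto\psi_\sigma(\|v\|)v$ is $3$-Lipschitz and is the identity on shell $\sigma$. Each $v$ lies in at most four of the supports. The images of the path under these maps therefore have total length at most $12U$. This bounds the sum of $d/\sqrt\varepsilon$ over all pairs of consecutive visits to the same shell, which proves the first bound.

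Let $\Gamma$ be the number of visited cells. A run that is not the first in its cell is triggered by a sum of values $\ell_t$ exceeding $k$, and these sums use disjoint sets of times. Hence $k\nu\le k\Gamma+\sum_t\ell_t$.

In setting (i), $k\Gamma=k\le U$. In setting (ii), the norms along the path lie in an interval of length $U$, so $\Gamma\le3+\log_2U$. Thus
$$k\Gamma\le3k\log_2(2k)+k\log_2(U/k)\lesssim U.$$
This proves (5). The number of queries is at most $N\nu+4b\sum_t\ell_t$, which gives the stated query bound.

**Step 2: Gradient differences.** Let $E=\operatorname{span}(X-X)$. For $x,y\in X$, put $\bar B=\int_0^1\nabla^2G(y+\theta(x-y))\,d\theta$. For every $u\in E$,
$$|\langle\nabla h_i(x)-\nabla h_i(y),u\rangle|\le\kappa\|x-y\|_{\bar B}\|u\|_{\bar B}\lesssim\kappa\,d(x,y)\,\|u\|_{\bar B}. \tag{6}$$
If $h_i$ is $C^2$, its averaged Hessian $\bar A$ satisfies $0\preceq\bar A\preceq\kappa\bar B$ on $E$. The first inequality then follows from Cauchy–Schwarz for $\bar A$. For $C^1$ functions, mollify within the affine hull when $x,y$ lie in the relative interior of $X$, and extend by continuity. The second inequality follows from $\|x-y\|_{\bar B}^2=D_G(x,y)+D_G(y,x)$ and Lemma 4.

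**Step 3: The envelope.** At time $t$, let $M_j$ be the maximum of $\|z_j\|$ over the visits of the current run, including $x^t$. Define
$$W_t=\sum_jM_j^{p_j-2}A_j^\top A_j,\qquad \|e\|_{t,*}=\sup\{\langle e,u\rangle:u\in E,\ \|u\|_{W_t}\le1\},\qquad Y_t=\|e^t\|_{t,*}^2.$$
The function $\|\cdot\|_{t,*}^2$ is a positive semidefinite quadratic form on the subspace where it is finite. At the first visit of a run, $Y_t=0$.

Let $t$ be a sampled visit and let $t^-$ be the preceding visit of its run. The matrix $W_t$ is determined before the sample at time $t$ is drawn, and $W_t\succeq W_{t^-}$. By convexity of the norms $\|z_j\|$, we have $\nabla^2G\preceq p^2W_t$ on the segment $[x^{t^-},x^t]$. So (6) gives
$$\|\nabla h_i(x^t)-\nabla h_i(x^{t^-})\|_{t,*}^2\lesssim\kappa^2\varepsilon\ell_t^2.$$
The increment $e^t-e^{t^-}$ is an average of $\lceil b\ell_t\rceil$ conditionally independent centered terms. Therefore
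$$\mathbb E[Y_t\mid\text{past}]\le Y_{t^-}+C\kappa^2\varepsilon\ell_t/b. \tag{7}$$

Order the runs by starting time, and fix $r\ge1$ and an integer $1\le s\le k$. Consider the process that is zero until run $r$ begins, then equals the latest value of $Y$ in that run, and is frozen after its $s$-th sampled visit. Whether it is updated at time $t$ is known before sampling.

By (7), its conditional expected increments sum to at most $C\kappa^2(\varepsilon k/b)\mathbf 1\{\nu\ge r\}$. Hence the expectation of $Y$ at the $s$-th sampled visit of run $r$, counted as zero if that visit does not occur, is at most $C\kappa^2(\varepsilon k/b)\Pr(\nu\ge r)$. Summing over $r$ and $s$ and using (5),
$$\sum_t\mathbb EY_t\lesssim\frac{\kappa^2\varepsilon k}{b}\,k\,\mathbb E\nu\lesssim\frac{\kappa^2\varepsilon k}{b}\,\mathbb EU. \tag{8}$$

**Step 4: Returning to the current geometry.** It remains to prove that
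$$\|y-x^t\|_{W_t}^2\lesssim\omega\big(\varepsilon+d(x^t,y)^2\big)\qquad(y\in X). \tag{9}$$
Indeed, (9) gives $\mathcal E_t^2\lesssim\omega Y_t$, and (8) then finishes the proof. Put $u_j=A_j(y-x^t)$.

In setting (i), let $L_j$ be the total variation of $V_j$ over the run so far. Minkowski's inequality gives $\sum_jL_j^2\le k^2\varepsilon$. Also $M_j^{p_j/2}\le\|z_j(x^t)\|^{p_j/2}+L_j$, so
$$M_j^{p_j-2}\le2\|z_j(x^t)\|^{p_j-2}+2L_j^{2-4/p_j}.$$
By the weighted arithmetic–geometric mean inequality,
$$L_j^{2-4/p_j}\|u_j\|^2=k^{2-4/p_j}\Big(\frac{L_j^2}{k^2}\Big)^{1-2/p_j}\big(\|u_j\|^{p_j}\big)^{2/p_j}\le k^{2-4/p}\Big(\frac{L_j^2}{k^2}+\|u_j\|^{p_j}\Big).$$
Summing over $j$ and applying (1) proves (9).

In setting (ii), two points of a shell with $\sigma\ge1$ have norms within a factor of $2$, because every $p_j\ge2$. Thus $M_j\le2\|z_j(x^t)\|$, and (1) applies.

In shell $0$, all the maxima $M_j$ are attained at the same point, so $\sum_jM_j^{p_j}\le\varepsilon$. Now use $M_j^{p_j-2}\|u_j\|^2\le M_j^{p_j}+\|u_j\|^{p_j}$ and (1). ∎

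## D. Proof of Theorems 7 and 8

Choose the constant in $b$ so that Lemma 6 gives $C_2\sum_t\mathbb E\mathcal E_t^2\le\frac\varepsilon4(T+\mathbb EP)$. Here $\mathbb EP<\infty$, since the algorithm has finitely many possible sample histories. Summing Lemma 5 yields
$$\sum_{t<T}\mathbb E\operatorname{gap}(x^t)+\frac{3\varepsilon}4\,\mathbb EP\le C_1\Delta+\frac{\varepsilon T}2\le\varepsilon T.$$
Thus $\mathbb E\operatorname{gap}(\hat x)\le\varepsilon$ and $\mathbb EP\le4T/3$.

Both choices of $k$ satisfy $\kappa^2\omega k^2=N$, so $b\asymp N/k$ and the cost is $O(NT/k)$. For Theorem 7, substitute $T\lesssim k+\Delta/\varepsilon$. For Theorem 8, substitute $T\lesssim k\log_2(2k)+\Delta/\varepsilon$. ∎

## E. Proof of Lemma 12

**Degree $p$.** Let $R=N^{1/(2p-2)}$, and take $\delta=R^{-p/2}$, $a_0=1/4$, $\varrho\equiv1$, $\lambda\equiv1/\delta$ and
$$K(a,w)=\big\|(1+R(1-a),\,w)\big\|^p.$$
Then $N^{-1/2}\le\delta\le N^{-1/4}\le1/8$, and the length is $R^{p/2}$. On $Z$,
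$$\nabla^2K[\dot a,\dot w]\asymp\big(1+R(1-a)\big)^{p-2}\big(R^2\dot a^2+\|\dot w\|^2\big).$$
This gives (K1) and (K3). It gives (K2) because $N\delta^2=R^{p-2}$ and $\sqrt N=R^{p-1}\le\delta^{-2}$. If $\tau(a)\ge k-1/2$, then $R(1-a)\le R\delta\le1$, which gives (K4).

**Bounded length.** Take $\delta=N^{-1/2}$, $a_0=2\delta$ and $\varrho(a)=a$. Let $\lambda=1/\delta$ on $[0,8\delta]$ and $\lambda=1$ afterwards, so that $k\le9$. Define
$$K=a^2+\|w\|^2+\max(\phi,0)^3,\qquad \phi=3+\frac{\sqrt{\delta^2+a^2+\|w\|^2}-2a}{\delta}.$$
Since $\phi$ is convex and smooth, $K$ is strongly convex and $C^2$. On $Z$,
$$3-a/\delta\le\phi\le4-(2-\sqrt2)a/\delta,\qquad\|\nabla\phi\|\le3/\delta,\qquad\nabla^2\phi\preceq\delta^{-2}I.$$
These bounds give (K1).

For $a\le2\delta$, we have $\phi\ge1$ and $\nabla^2\phi\succeq I/(27\delta^2)$. Together with $N\delta^2/a_0^2=\delta^{-2}/4$ and $\sqrt N\varrho(a_0)=2$, this gives (K2).

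For $a\ge7\delta$, we have $\phi<0$ and $\nabla^2K=2I$. This gives (K4), and also (K3) in that range. If $a<7\delta$, every $a'$ in (K3) is below $8\delta$. Then $\lambda(a)\lambda(a')=\delta^{-2}$, and (K3) follows from (K1). ∎

## F. Proof of Lemma 13

**(a)** Consider stage $j$ in (2). The Hessian form of its first two terms has absolute value
$$\lesssim\|\dot w_{j-1}\|^2+\mathbf 1\{a_j\le2\delta\}\,\dot a_j^2/\delta^2,$$
where $\dot w_0=0$. The Hessian form of the third term vanishes for $a_j>a_0$. Otherwise its absolute value is
$$\lesssim\frac{\sqrt N\varrho(a_0)}{a_0^2}\dot a_j^2+\frac{\sqrt N}{a_0}|\dot a_j|\|\dot w_j\|\lesssim\frac{\dot a_j^2}{\delta^2}+\frac{N\delta^2}{a_0^2}\|\dot w_j\|^2.$$
Each block occurs in at most two stages. By (K1) and (K2), $-C\nabla^2G\preceq\nabla^2q_i\preceq C\nabla^2G$ on $X$. Taking $\eta\le1/C$ gives $0\preceq\nabla^2h_i\preceq2\nabla^2G$.

**(b)** We have $F(0)=0$. Stage $j$ contributes at most $4a_j/\delta+1$ to $q$, and every term of $r_1$ is nonnegative. Hence $F\ge-\eta\sum_j(4\tau(a_j)+1)\ge-5Sk$.

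**(c)** Since $H=G+\eta q$, every $y\in X$ satisfies
$$\operatorname{gap}(x)\ge\underbrace{r_1(x)-r_1(y)+\eta\langle\nabla q(x),y-x\rangle}_{\text{gain}}-D_G(y,x).$$
Let $j$ be the first stage with $s_j<1/4$, so that $\beta(8s_{j-1})=1$. We exhibit a suitable $y$ in each of three cases. Let $\alpha\in(0,1/2]$.

*Case 1: $\Sigma:=\sum_{l\ne l_j}a_{jl}^2\ge\delta^{-2}$.* Multiply each $a_{jl}$ with $l\ne l_j$ by $1-\alpha\delta^2$. If $\varrho(a)=a$, multiply $w_{jl}$ by the same factor. The new point is feasible, and $\|y-x\|^2\le2\alpha^2\delta^4\Sigma$.

The function $q$ does not depend on these blocks, and $a_{jl}\ge a_{jl}^2$. So the gain is at least $\eta\alpha\delta^2\Sigma$. By (K1),
$$\operatorname{gap}(x)\ge(\eta\alpha-C\alpha^2)\,\delta^2\Sigma.$$

*Case 2: $\Sigma<\delta^{-2}$ and $\tau(a_j)\le k-1/2$.* Increase $a_j$ to the value $a'$ with $\tau(a')=\tau(a_j)+\alpha$. This is feasible. Since $B'+\pi'=1$, the gain equals
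$$\eta\Big[4\alpha-(a'-a_j)+\frac2{a_0}\beta'(2a_j/a_0)\,s_j\,(a'-a_j)\Big].$$
We have $a'-a_j\le\alpha$ because $\lambda\ge1$. The last term vanishes unless $a_j\le a_0$. In that case $a'-a_j=\alpha\delta$, and the term has absolute value at most $2\alpha$. The gain is therefore at least $\eta\alpha$. By (K3),
$$D_G(y,x)=\int_{a_j}^{a'}\!\int_{a_j}^{v}\partial_a^2K(u,w_j)\,du\,dv\lesssim\Big(\int_{a_j}^{a'}\lambda\Big)^2=\alpha^2.$$

*Case 3: $\tau(a_j)>k-1/2$.* Then $a_j\ge1/2$, so $\varrho(a_j)\ge1/2$ and $\beta(2a_j/a_0)=1$. Moreover,
$$\nabla_{w_j}q=\big(1+32\beta'(8s_j)\,\pi(a_{j+1}/\delta)\big)u_j,$$
where the second term is absent if $j=S$. The coefficient of $u_j$ is at least $1$.

Replace $w_j$ by $w_j+\alpha(u_j/2-w_j)$, which is feasible. The gain is at least $\eta\alpha(1/2-s_j)\ge\eta\alpha/4$. By (K4), $D_G(y,x)\lesssim\alpha^2$.

In every case, taking $\alpha$ to be a small multiple of $\eta$ gives $\operatorname{gap}(x)\gtrsim\eta^2$. ∎

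## G. Proof of Lemma 14

Fix the random seed of the algorithm. Divide its first $Sn$ queries into $S$ phases of $n$ queries each. Consider a *truncated oracle* that, in phase $r$, keeps only the stages $j\le r$ in (2). Its answer to $(i,x)$ depends only on $l_1,\dots,l_r$, the keys of the stages before $r$, and $u_{ri}$.

Run the algorithm against this oracle. If it stops within $Sn$ queries, regard its output as one more point of phase $S$. Call a point of phase $r$ *lucky* if $s_j>1/8$ for some $j\ge r$, or if $a_j>\delta$ for some $j>r$.

When a point of phase $r$ is chosen, condition on $l_1,\dots,l_r$, on the earlier keys, and on the at most $n$ vectors $u_{ri}$ already queried in this phase. These determine the point, and the remaining hidden data keep their original independent distributions.

For $j>r$, feasibility allows at most $(1+\delta^{-2})\delta^{-2}\le2N^2$ addresses $l$ with $a_{jl}>\delta$. So $\Pr(a_j>\delta)\le2N^2/m$.

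For $j\ge r$, condition also on $l_j$. The revealed vectors contribute at most $\sqrt{n/N}\le1/16$ to $s_j$. The remainder is a sum of independent signs whose squared coefficients total at most $1/(Nm)$. By Hoeffding's inequality, it exceeds $1/16$ with probability at most $e^{-Nm/512}$.

The probability that any point is lucky is therefore at most
$$(Sn+1)\,S\,\big(2N^2/m+e^{-Nm/512}\big)\le1/4.$$

At a point that is not lucky, all omitted stages vanish together with their gradients. If no point is lucky, induction shows that the true and truncated runs agree through $Sn$ queries. Any output produced by then has $s_S\le1/8$. ∎

## H. Proof of Theorems 9 and 10

Take a gadget of length $k$ and multiply all functions by $4\varepsilon/c_0$. This preserves Assumption 1, degree and strong convexity. Set
$$S=\Big\lfloor\frac{c_0\Delta}{20k\varepsilon}\Big\rfloor,$$
and suppose first that $S\ge1$. By Lemma 13, the initial suboptimality is at most $\Delta$, and the gap is at least $4\varepsilon$ wherever $s_S<1/4$.

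Suppose that an algorithm has cost at most $Sn/4$ on every such instance. By Markov's inequality, it stops within $Sn$ queries with probability at least $3/4$. By Lemma 14, its output then has $s_S\le1/8$ with probability at least $1/2$. Its expected gap, averaged over the hidden data, is at least $2\varepsilon$, so it fails on some instance. The worst-case cost of any successful algorithm therefore exceeds
$$\frac{Sn}{4}\gtrsim N+\frac{N\Delta}{k\varepsilon}.$$

For the second gadget of Lemma 12, $k\le9$, and $S\ge1$ follows from $\Delta\ge C\varepsilon$. This proves Theorem 10. The first gadget proves Theorem 9 whenever $S\ge1$.

If $S=0$ for the first gadget, the bound claimed in Theorem 9 is of order $N$. In this case use
$$G(w)=\|w\|^2,\qquad r_1=\chi_{\{\|w\|\le1\}},\qquad h_i(w)=G(w)+\sqrt N\langle u_{1i},w\rangle,\qquad w^0=0.$$
Here $F=-\langle u_1,w\rangle$ on the unit ball, and the initial suboptimality is $1$. The move in Case 3 of Appendix F shows that the gap is at least a constant when $\langle u_1,w\rangle<1/4$. The Hoeffding bound in Appendix G shows that $n$ queries produce $\langle u_1,\hat w\rangle>1/8$ with probability at most $1/4$. Rescaling and arguing as above gives cost $\Omega(N)$.

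For $p=2$, the convex part in these instances becomes $\|x\|^2$ after an affine change of variables, which leaves the gap unchanged. This gives the lower bound for radial convex parts in Table I. ∎
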